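# A Sharp Threshold for k-Optimal Traffic Routing by Stirring Max Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Traffic pollution can be spread over a city by routing vehicles along different max flows on different days. A set of max flows is called *k-optimal* if any two have at most $k$ common edges. We ask how large such a set can be. For planar networks with unit capacities, bounded inner faces and bounded max flow value, there is a sharp threshold at $R$, the least energy of a fractional max flow. For $k<R$, a $k$-optimal set has no more members than the network has faces. For $k=(1+\delta)R$, it can have $\exp(\delta^3R/\mathrm{polylog}\,m)$ members, where $m$ is the number of edges, and the exponent $3$ is best possible. The proof gives a polynomial-time sampler that produces any requested number of max flows, with *largest* pairwise overlap close to the best possible *average* overlap.

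## 1 Introduction

People who live along a heavily used route breathe its emissions every day. Kamishetty, Vadlamannati, and Paruchuri (2020) proposed to relieve them by rotating among integer max flows that pairwise share at most $k$ edges. Suriyanarayanan, Paruchuri, and Varma (2023) took this policy to city scale by running a Markov chain on the max flows of a planar graph and greedily keeping samples. In their experiments, $k$ is set separately for each city, and on a small map the number of solutions first stays nearly constant and then climbs steeply with $k$. This leaves open which values of $k$ a network can support, and with how many flows.

The *overlap* of two flows is the number of edges used by both. Among lists of $r\ge2$ integer max flows, let $\kappa(r)$ be the least possible maximum overlap over pairs, and let $R_r$ be the least possible average overlap. Define the *energy* of the network as
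$$R=\min\Big\{\sum_e f(e)^2 : f\text{ is a fractional max flow}\Big\}.$$
With unit capacities and max flow value $1$, this is the effective resistance between source and destination.

The average $R_r$ can be computed by minimum cost flow, but a list attaining it may contain identical flows. We show how to share the overlap almost evenly among all pairs.

**Our Contributions.** The results concern undirected planar networks with unit capacities. The constant $C$ depends only on the max flow value and the largest size of an inner face.

1. For every $r\ge2$ and $0<\delta\le1$, we prove
$$R_r\le\kappa(r)\le R_r+\delta\min\{R_{2r},\,rR_r\}+C\delta^{-2}\log r\,\log^8m,$$
and we find such flows in randomized polynomial time (see Section 3).
2. We deduce that the size of a $k$-optimal set has a threshold at $k=R$. Just above it, the guaranteed growth rate is cubic in the distance from the threshold, and this exponent cannot be improved (see Section 4).
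3. We show that the result fails if either the face size or the flow value is unrestricted (see Appendix).

## 2 Related Works

**k-optimal max flows.** The algorithm of Kamishetty et al. (2020) enumerates all simple source–destination paths. The algorithm of Suriyanarayanan et al. (2023) avoids this, but has no guarantee on the size of the set it returns.

**Diverse paths.** Objectives that sum over pairs of paths reduce to minimum cost flow (Zheng et al. 2007; Hanaka et al. 2022), and our first step is a reduction of this kind. Controlling the worst pair is harder. Funayama, Kobayashi, and Uno (2024) show that finding $r$ pairwise dissimilar shortest paths is W[1]-hard in $r$, and give an algorithm exponential in $r$ and the required distance. We know of no earlier polynomial-time guarantee with leading constant $1$ for the largest overlap in our setting.

**Electrical flows and tilings.** Sinop et al. (2021) obtain alternative routes by decomposing electrical flows. We use a variant of the square tiling of Brooks et al. (1940), and the description of planar flows by face labels (Khuller, Naor, and Klein 1993).

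**Unpredictable paths.** Benjamini, Pemantle, and Peres (1998) used unpredictable walks to construct random paths in $\mathbb Z^3$ whose overlap has exponential tails. Our random motion, a sum of drifts at dyadic scales, adapts the construction of Häggström and Mossel (1998). We also need to preserve the optimal mean overlap and respect capacities.

**Codes.** For a single edge followed by a chain of doubled edges, $k$-optimal sets are binary codes, and $R$ is the Plotkin point. At relative distance $\delta$ from that point, the best rate is $\delta^2$ up to a logarithmic factor (see MacWilliams and Sloane 1977). Our upper bounds use the classical arguments of Rankin (1955) and Welch (1974).

## 3 Sampling Diverse Max Flows by Stirring

The road network is a connected, loopless plane multigraph with $m\ge2$ edges, source $s$ and destination $t$. Each edge has capacity $1$ in either direction. A road with several lanes is modelled by parallel edges, so overlaps are counted in lanes. The max flow value is $F$. Every inner face has at most $\Delta$ edges, where $\Delta\ge2$. The outer face and the vertex degrees are unrestricted. Implicit constants depend only on $F$ and $\Delta$.

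Flows are signed functions on oriented edges, and $x$ *uses* $e$ if $x(e)\ne0$. A max flow has value $F$ and satisfies $|x|\le1$.

Passing to a random sublist shows that $R_r$ is nondecreasing. Also,
$$R-m/r\le R_r\le R.$$
For the left inequality, the mean of an optimal list has energy at most $R_r+m/r$. For the right one, write the energy minimizer as a convex combination of integer max flows that agree with it in sign, and sample independently.

**Theorem 1.** *Let $Q_r=\min\{R_{2r},rR_r\}$. There is $C=C(F,\Delta)$ such that, for all $r\ge2$ and $0<\delta\le1$,*
$$R_r\le\kappa(r)\le R_r+\delta Q_r+C\delta^{-2}\log r\,\log^8m .$$
*Flows meeting the upper bound can be found with probability at least $1/2$ in time polynomial in $m$ and $r$.*

For fixed $r$, and also for all $r\ge m$, this approximates $\kappa(r)$ within a factor $1+\delta$ plus an additive term of the displayed order.

The lower bound is immediate. For the upper bound, we lay out a list with optimal average overlap as parallel *tracks*. Each output flow follows a particle that changes tracks on its way from $s$ to $t$, while every track keeps the same number of particles.

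### 3.1 Repairing Overloaded Edges

A change of track can overload an edge, so we first describe a local repair. Call two edges *adjacent* if they are equal or lie on a common inner face. Each edge is adjacent to at most $2\Delta$ edges. Let $\Gamma(e)$ be the set of edges within $F$ adjacency steps of $e$, so that $|\Gamma(e)|\le K:=(2\Delta)^F$. A *bond* is a minimal nonempty edge cut.

**Lemma 2.**

*(a) If a bond $B$ contains $e$, then $B\subseteq\Gamma(e)$ or $|B\cap\Gamma(e)|\ge F+1$.*

*(b) Let $x$ be an integer flow of value $F$, possibly violating capacities. The edges used by $x$, together with the sets $\Gamma(e)$ for which $|x(e)|\ge2$, support an integer max flow.*

*Proof.* (a) A bond is a cycle of the dual graph, and it visits the outer face at most once. Its edges can therefore be listed so that consecutive ones are adjacent. Take those within $F$ positions of $e$.

(b) Let $B$ be a bond separating $s$ from $t$, so $|B|\ge F$. If no edge of $B$ is overloaded, then $x$ uses at least $F$ of its edges. Otherwise (a) supplies $F$ edges. Apply Menger's theorem. ∎

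### 3.2 A Tiling for Integer Max Flows

Fix an integer $q\ge2$. Among integer flows $X$ of value $qF$ with $|X|\le q$, choose one minimizing $\sum_e\binom{|X(e)|}{2}$. Orient the edges so that $X\ge0$. Let $a_e$ and $b_e$ be the faces to the left and right of $e$. In this section, $\|\cdot\|$ denotes distance to $q\mathbb Z$.

**Tracks.** Modulo $q$, the flow $X$ is conserved at every vertex. By planar duality there are face labels $\varphi\in\{0,\dots,q-1\}$, zero on the outer face, such that
$$\varphi(b_e)+X(e)=\varphi(a_e)+q\,\bar x(e),\qquad \bar x(e)\in\{0,1\}.$$
For any function $g$ on faces, $e\mapsto g(a_e)-g(b_e)$ is a circulation. Hence $\bar x$ is a flow of value $F$.

Let $I_e$ be the set of $X(e)$ consecutive residues modulo $q$ starting at $\varphi(b_e)$. For $p\in\{0,\dots,q-1\}$, define *track $p$* by
$$x^p(e)=\bar x(e)+\mathbf 1[p<\varphi(a_e)]-\mathbf 1[p<\varphi(b_e)]=\mathbf 1[p\in I_e].\tag{1}$$
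Each track is a max flow, and $X(e)$ tracks use $e$. Conversely, if $q$ max flows sum to $X'$, at least $|X'(e)|$ of them use $e$. Thus
$$\sum_eX(e)(X(e)-1)=q(q-1)R_q.\tag{2}$$

**Heights.** The optimality conditions for minimum cost flow give integer vertex potentials $v$ whose differences $h(e)=v(\mathrm{head}\ e)-v(\mathrm{tail}\ e)$ satisfy
$$h(e)\ge (X(e)-1)_+,\qquad h(e)\le X(e)\ \text{ whenever }X(e)<q.\tag{3}$$
In particular, $h(e)>0$ implies $X(e)\ge1$.

For an integer $\theta$, let $B_\theta$ be the cut between $\{v\le\theta\}$ and $\{v>\theta\}$. Call an edge *tight* if $h=X-1$. If a nonempty $B_\theta$ has no tight edge, lowering $v$ by one on $\{v>\theta\}$ preserves (3). We may therefore assume that every nonempty $B_\theta$ has a tight edge. Normalize $\min v=0$, and put $T=\max v$ and $\theta_e=v(\mathrm{tail}\ e)$.

For $0\le\theta<T$, every edge of $B_\theta$ carries positive flow upwards. So each component of $\{v\le\theta\}$ contains $s$, and each component of $\{v>\theta\}$ contains $t$. Hence $B_\theta$ is a bond separating $s$ from $t$.

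The *rectangle* of $e$ is $I_e\times\{\theta_e,\dots,\theta_e+h(e)-1\}$. Each track uses exactly $F$ edges of $B_\theta$, so each pair $(p,\theta)$ lies in exactly $F$ rectangles. In particular, $\sum_eX(e)h(e)=qFT$.

The *size* $\sigma(e)$ is the sum of $h$ over the edges adjacent to $e$. Then $X(e)\le\sigma(e)+1$, and $v$ varies by at most $\sigma(e)$ on an inner face containing $e$. Call $e$ *flat* if $\sigma(e)=0$.

**Lemma 3.**

*(a) $h(e)\le KX(e)$ and $\sigma(e)\le2\Delta Kq$ for every $e$.*

*(b) $T\le mq$, $\ T=O(qQ_q)$, and $\sum_e\sigma(e)^2=O(q^2Q_q)$.*

*(c) Let $D,D'\ge\rho\ge1$. Fix a track $p$ and an interval of length $D'$. The edges with $1\le\sigma(e)\le\rho$, $\|\varphi(b_e)-p\|\le D$ and $\theta_e$ in that interval satisfy $\sum\sigma(e)^2=O(DD')$.*

*Proof.* (a) Suppose $e\in B_\theta$. We claim that $B_\theta\cap\Gamma(e)$ contains an edge with $h\le q$. If $B_\theta\subseteq\Gamma(e)$, take a tight edge. Otherwise the intersection has at least $F+1$ edges. Since $B_\theta$ carries $qF$ in total, one of them has $X<q$, and (3) applies.

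Each such edge lies in at most $q$ of the cuts, so $h(e)\le Kq$. With (3), this gives both claims.

(b) Every $B_\theta$ with $0\le\theta<T$ has a tight edge, so
$$T\le\sum_e(X(e)-1)_+\le\min\{mq,\ q^2R_q\}.$$
By (a), $\sum h^2\le KqFT$. Let $X'$ be the sum of $2q$ max flows attaining $R_{2q}$. Then $\sum X'h=2qFT$, while $\sum h\le\sum Xh=qFT$. By Cauchy–Schwarz,
$$qFT\le\sum_e(|X'(e)|-1)_+\,h(e)\le\sqrt{4q^2R_{2q}}\ \sqrt{KqFT}.$$
Thus $T\le4KqR_{2q}$. Finally, $\sum\sigma^2\le(2\Delta)^2\sum h^2=O(qT)$.

(c) For each such $e$, choose an adjacent edge $e^*$ with $h(e^*)\ge\sigma(e)/(2\Delta)$. By (a), its rectangle has area $\Omega(\sigma(e)^2)$.

If $e^*\neq e$, let $c$ be a common inner face. Then $\varphi(c)$ is within $X(e)\le2\rho$ of $\varphi(b_e)$ modulo $q$, and all of $I_{e^*}$ is within $X(e^*)\le2\rho$ of $\varphi(c)$. Both ends of $e^*$ have potential within $\rho$ of $\theta_e$.

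So all the chosen rectangles, including those with $e^*=e$, lie in one box of area $O(DD')$. Each is chosen at most $2\Delta$ times, and each point lies in at most $F$ rectangles. ∎

### 3.3 A Random Motion on the Tracks

We treat potential as time. Let $H\ge q$ be a power of two, and put
$$J=1+\log_2H,\qquad w=H/q,\qquad \varepsilon=J/w .$$
The intervals $[zH,(z+1)H)$, for $z=0,1,\dots$, are called *blocks*.

Give each dyadic interval in $[0,\infty)$ of length $1,2,4,\dots,H$ an independent slope, uniform in $[-1/w,1/w]$. Let $\tilde U(0)$ be independent and uniform in $[0,2q)$. At each time, let $\tilde U$ move at the sum of the $J$ slopes of the intervals containing that time. Finally, fold it into $[0,q]$ by setting $U(\theta)=\operatorname{dist}(\tilde U(\theta),2q\mathbb Z)$. Then $U$ is $\varepsilon$-Lipschitz, and each $U(\theta)$ is uniform on $[0,q]$.

**Lemma 4.**

*(a) The restrictions of $U$ to $[0,zH]$ and to $[(z+1)H,\infty)$ are independent.*

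*(b) Let $U,U'$ be independent copies, let $\rho\in\{1,2,4,\dots,H\}$, and let $D\ge\rho$. Let $Y$ count the multiples $\theta$ of $\rho$ in a given block with $\|U(\theta)-U'(\theta)\|\le D$. For every integer $\nu\ge1$,*
$$(\mathbb E\,Y^\nu)^{1/\nu}\le 9\nu wJD/\rho .$$

*Proof.* (a) The slope attached to the whole of block $z$ contributes a displacement uniform in $[-q,q]$. So $\tilde U((z+1)H)\bmod 2q$ is independent of all the other random choices. This value and the later slopes determine the later trajectory.

(b) For integers $\theta\ge0$ and $1\le d\le H$, the interval $[\theta,\theta+d]$ contains one of our dyadic intervals of length at least $d/4$. Its displacement is uniform on an interval of length between $d/(2w)$ and $2q$. Given all other choices, $U(\theta+d)$ therefore has density at most $4w/d$.

Given both trajectories up to time $\theta$, the event at time $\theta+l\rho$ thus has probability at most $8wD/(l\rho)$. The conditional expected count from $\theta$ to the end of the block is at most $A_0=1+8wJD/\rho$.

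We finish by Kac's moment argument. Bound $Y^\nu$ by $\nu!$ times the sum over nondecreasing $\nu$-tuples of times, and sum out the last time repeatedly. This gives $\mathbb E\,Y^\nu\le\nu!\,A_0^\nu$. ∎

We may assume $\delta\ge1/m$, since otherwise the upper bound in Theorem 1 exceeds $m$ for large $C$. For an inner face $a$, let $\tau(a)$ be the least potential on its boundary.

> **Algorithm 1: MaxFlow-Stir$(r,\delta)$**
>
> 1. If $r\le8m$, set $q=n=r$. Otherwise set $q=8m$, and let $n$ be the least multiple of $q$ with $n\ge2r$.
> 2. Compute $X,\varphi,\bar x,v$ as in Section 3.2.
> 3. Let $H$ be the least power of two with $w\ge\max\{2\Delta K,\ J,\ \delta^{-1}\ln^2m\}$.
> 4. Sample independent copies $U_1,\dots,U_n$ of $U$. At each integer time $0\le\theta\le T$, rank their values from $0$ to $n-1$. Put particle $i$ on track $P_i(\theta)=\lfloor q\cdot\mathrm{rank}_i(\theta)/n\rfloor$.
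> 5. Set $g_i(a)=\mathbf 1[P_i(\tau(a))<\varphi(a)]$ on inner faces and $g_i=0$ on the outer face. Set $x_i(e)=\bar x(e)+g_i(a_e)-g_i(b_e)$.
> 6. If $n>q$, discard every $x_i$ that uses a flat edge.
> 7. Repair $r$ of the remaining flows by Lemma 2(b), and return them.

These choices give $n\le3r$, $\varepsilon\le1$, $J=O(\log m)$, $w=\Theta(\delta^{-1}\log^2m)$, and $\sigma(e)\le H$ for all $e$. Each $x_i$ is an integer flow of value $F$. Ties have probability zero, and each track always holds exactly $n/q$ particles.

### 3.4 Overlap of the Sampled Flows

Put $\alpha_e=\tau(a_e)$ and $\beta_e=\tau(b_e)$, using $\theta_e$ instead when the face is the outer one. Both times lie in $[\theta_e-\sigma(e),\theta_e]$. By (1),
$$x_i(e)=\mathbf 1[P_i(\alpha_e)\in I_e]+\mathbf 1[P_i(\alpha_e)<\varphi(b_e)]-\mathbf 1[P_i(\beta_e)<\varphi(b_e)].\tag{4}$$
Say that $i$ *crosses at $e$* if the last two indicators differ. No particle crosses at a flat edge.

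**Mean.** We first show that the motion barely changes the average overlap.

**Lemma 5.** *A given particle crosses at $e$ with probability at most $4\varepsilon\sigma(e)/q$. For $i\ne j$, the expected number of non-flat edges used by both $x_i$ and $x_j$ is at most $R_q+1+O(\varepsilon Q_q)$.*

*Proof.* Fix a non-flat edge $e$. Let $M$ be the number of particles crossing at it, and put $\mu=n\sigma(e)/q\ge1$. If $\varphi(b_e)=0$, then $M=0$. Otherwise, let $\omega(\theta)$ be the $(n\varphi(b_e)/q)$-th smallest position at time $\theta$. This function is also $\varepsilon$-Lipschitz.

Exactly $M/2$ particles are above $\omega$ at time $\alpha_e$ and not above it at time $\beta_e$. At time $\alpha_e$ they all lie in $(\omega,\omega+2\varepsilon\sigma(e)]$.

The spacings of independent uniform points are exchangeable. So the distance from $\omega$ to the $l$-th point above it has the law of the $l$-th smallest point. Hence $M/2$ is stochastically dominated by a binomial variable of mean at most $2\varepsilon\mu$, and
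$$\mathbb E M\le4\varepsilon\mu,\qquad \mathbb EM^2\le24\varepsilon\mu^2 .$$
The first claim follows by symmetry among the particles.

By (4), at most $n_e+M$ flows use $e$, where $n_e=nX(e)/q\le2\mu$. By symmetry, both $x_i$ and $x_j$ use it with probability at most
$$\frac{n_e(n_e-1)+2n_e\mathbb EM+\mathbb EM^2}{n(n-1)}\le\frac{n_e(n_e-1)}{n(n-1)}+\frac{80\,\varepsilon\,\sigma(e)^2}{q^2}.$$
If $n=q$, the first terms sum to $R_q$ by (2). If $n>q$, they sum to at most $\sum X^2/q^2\le R_q+m/q\le R_q+1$. Lemma 3(b) bounds the sum of the second terms. ∎

**Regularity.** Next we compare tracks with positions. Let $L=\lceil200\ln m\rceil$, and divide $[0,q]$ into $\max\{1,\lfloor q/L\rfloor\}$ equal cells. Each cell has width less than $2L$.

Let $\mathcal G$ be the event that, at every integer time in $[0,T]$, each cell holds between half and twice its expected number of particles. With one cell this is automatic. Otherwise each expectation is at least $L$, and Chernoff's bound gives
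$$\Pr(\text{not }\mathcal G)\le2q(T+1)e^{-L/8}<0.01.$$
On $\mathcal G$, for all particles and all integer times in $[0,T]$,
$$|P_i(\theta)-P_i(\theta')|\le9(|\theta-\theta'|+L),\tag{5}$$
$$\|U_i(\theta)-U_j(\theta)\|\le2\|P_i(\theta)-P_j(\theta)\|+6L.\tag{6}$$

For (5), a particle that changes order with $i$ starts within $2|\theta-\theta'|$ of it. There are at most $(2n/q)(4|\theta-\theta'|+4L)$ such particles.

For (6), put $d=\|P_i(\theta)-P_j(\theta)\|$. One of the two arcs of $\mathbb R/q\mathbb Z$ between the particles contains fewer than $(d+1)n/q$ others. The cells inside this arc have total length at most $2(d+1)$, and the two end cells add at most $4L$.

**Repairs.** Assume $\mathcal G$. By (4), $x_i(e)\in\{-1,0,1,2\}$. If $x_i(e)=2$, then $i$ crosses at $e$, so $e$ is not flat. Step 5 also forces $\bar x(e)=1$ and
$$P_i(\alpha_e)<\varphi(a_e),\qquad P_i(\beta_e)\ge\varphi(b_e)=\varphi(a_e)+q-X(e).$$
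By (5), $q\le X(e)+9(\sigma(e)+L)\le20L\sigma(e)$. Call an edge *heavy* if $\sigma(e)\ge q/(20L)$. Thus overloads occur only at crossings of heavy edges.

Fix $i\neq j$. For non-flat $e$, define
$$Z_e=\mathbf 1[x_i,x_j\text{ both use }e]+K\,\mathbf 1[e\text{ heavy}]\big(\mathbf 1[i\text{ crosses at }e]+\mathbf 1[j\text{ crosses at }e]\big).$$
A flat edge has $X\le1$, so it has at most one user when $n=q$. When $n>q$, its users are discarded. Hence on $\mathcal G$, if $i$ and $j$ are both returned, their repaired flows have overlap at most $\sum_eZ_e$.

Heavy edges satisfy $\sigma/q\le20L\sigma^2/q^2$. Since $\varepsilon L=O(\delta)$, Lemmas 3(b) and 5 give
$$\mathbb E\sum_eZ_e\le R_q+1+O(\delta Q_q).\tag{7}$$

**Concentration.** Let $S_z$ be the sum of $Z_e$ over non-flat edges with $\theta_e$ in block $z$.

**Lemma 6.** *There are variables $W_z\ge0$, determined by $U_i$ and $U_j$ on block $z$, such that $S_z\le W_z$ on $\mathcal G$. They satisfy $(\mathbb E\,W_z^\nu)^{1/\nu}\le\nu A$ for all integers $\nu\ge1$, where $A=O(w\log^3m)$.*

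*Proof.* By Lemma 3(a) and (c), the edges of a block have $\sum\sigma^2=O(qH)$. So $O(L^2w)$ of them are heavy.

Now assume $\mathcal G$, and let both flows use a non-flat edge $e$ of the block. Choose a power of two $\rho$ with $\rho\le\sigma(e)<2\rho$. Round $\theta_e$ down to a multiple $\theta$ of $\rho$, which lies in the same block.

By (4), either $P_i(\alpha_e)\in I_e$, or $\varphi(b_e)$ lies between $P_i(\alpha_e)$ and $P_i(\beta_e)$. In both cases, (5) gives
$$\|P_i(\theta)-\varphi(b_e)\|=O(\rho+L).$$
The same holds for $j$. By (6), $\|U_i(\theta)-U_j(\theta)\|\le c_0(\rho+L)$ for a constant $c_0\ge1$. By Lemma 3(c), each pair $(\rho,\theta)$ arises from $O(1+L/\rho)$ such edges.

Let $Y_\rho$ be the count in Lemma 4(b) with $D=c_0(\rho+L)$. For a large constant $c_1$, we can therefore take
$$W_z=c_1L^2w+c_1\sum_{\rho=1,2,4,\dots,H}(1+L/\rho)\,Y_\rho .$$
Lemma 4(b) and Minkowski's inequality give the moment bound, because $\sum_\rho(1+L/\rho)^2=O(J+L^2)$. ∎

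We use Bernstein's inequality in the following form (Vershynin 2018, Theorem 2.8.1). Suppose that $\xi_1,\dots,\xi_b$ are independent and $(\mathbb E|\xi_z|^\nu)^{1/\nu}\le\nu A$ for all integers $\nu\ge1$. Then, for an absolute constant $c$ and all $u>0$,
$$\Pr\Big(\sum_z(\xi_z-\mathbb E\xi_z)>cA(\sqrt{bu}+u)\Big)\le2e^{-u}.$$

*Proof of Theorem 1.* Put $\xi_z=\min\{S_z,W_z\}$. Since $\sigma(e)\le H$, this depends only on the trajectories in blocks $z-1$ and $z$. By Lemma 4(a), the $\xi_z$ within each residue class of $z$ modulo $3$ are independent. By Lemma 3(b), there are $O(1+Q_q/w)$ blocks to consider.

Apply Bernstein's inequality to each class with $u=\ln(100n^2)=O(\log r)$, and use (7). With probability at least $0.97$, all pairs $i\ne j$ satisfy
$$\sum_z\xi_z\le R_q+1+O\Big(\delta Q_q+\log^3m\,\big(\sqrt{wQ_qu}+wu\big)\Big).$$
Substitute $w=\Theta(\delta^{-1}\log^2m)$, and use
$$\log^4m\,\sqrt{Q_qu/\delta}\le\delta Q_q+\delta^{-2}u\log^8m .$$
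Since $q\le r$, we obtain
$$\sum_z\xi_z\le R_r+O\big(\delta Q_r+\delta^{-2}\log r\log^8m\big).$$
On $\mathcal G$ we have $\xi_z=S_z$, so this bounds every overlap in the output.

If $n>q$, a given flow uses some flat edge with probability at most $m/q=1/8$. By Markov's inequality, at least $n/2\ge r$ flows survive Step 6 with probability at least $3/4$.

The algorithm thus succeeds with probability at least $0.71$. Running it with $\delta$ divided by a suitable constant gives the stated bound. The running time is checked next. ∎

### 3.5 Complexity Analysis of MaxFlow-Stir

Step 2 solves a minimum cost flow problem on $O(mq)=O(m^2)$ unit arcs. Shortest path potentials in its residual graph have range $O(mq)$, which bounds the number of lowering steps. Step 4 draws $O(T+J)$ numbers per particle and sorts $n$ values at each of $T+1=O(m^2)$ times. Step 7 solves $r$ max flow problems.

Only the order of the positions matters. With probability at least $0.99$, all the positions being compared differ by at least $1/\mathrm{poly}(m,r)$. So $O(\log(mr))$ bits per random number suffice.

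## 4 Traffic Routing using k-Optimal Sets

Let $\ell_{\min}$ be the least number of edges used by an integer max flow. If $k\ge\ell_{\min}$, repeating one flow every day already meets the overlap constraint, so we assume $0\le k<\ell_{\min}$. Flows with overlap at most $k$ are then distinct. Let $N(k)$ be the largest size of a $k$-optimal set.

### 4.1 The Threshold for k

**Theorem 7.** *There is $c=c(F,\Delta)>0$ such that the following hold for $0\le k<\ell_{\min}$.*

*(a) If $k<R$, then $N(k)$ is at most the number of faces.*

*(b) If $k=(1+\delta)R$ with $0<\delta\le2$, then $N(k)\ge\lfloor\exp(c\,\delta^3R/\log^8m)\rfloor$.*

*(c) If $k\ge3R$, then $\lfloor\exp(ck/\log^8m)\rfloor\le N(k)\le m^{k+1}$.*

*Proof.* (a) Let $f$ minimize the energy. By convexity, $\langle f,x\rangle\ge R$ for every max flow $x$. Distinct members $x,y$ of a $k$-optimal set therefore satisfy
$$\langle x-f,\,y-f\rangle\le k-R<0.$$
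A space of dimension $d$ contains at most $d+1$ vectors with pairwise negative inner products (Rankin 1955). Our vectors are circulations, and the dimension of that space is the number of faces minus one.

(b) Apply Theorem 1 with parameter $\delta/2$, using $R_r\le R$ and $Q_r\le R$.

(c) For the lower bound, apply Theorem 1 with parameter $1$. For the upper bound, each member uses some set of $\lfloor k\rfloor+1$ edges, and no other member uses all of that set. ∎

In particular, suppose that $R/\log^9m\to\infty$. Then $N(k)$ is at most linear in $m$ below $R$, and superpolynomial at any fixed factor above $R$.

### 4.2 Optimality of the Cubic Law

Binary codes would suggest $\delta^2$ in Theorem 7(b). The loss in networks is real, because a change of route may have to leave a valuable edge idle.

For a power of two $\ell$, construct $G_\ell$ as follows.

- Join $s$ to a vertex $s'$ by two parallel edges.
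- Draw three internally disjoint *rails* from $s'$ to $t$. The middle rail has $\ell$ edges, and the left and right rails have $4\ell$ each.
- Let *stage $j$* consist of the $j$-th middle edge and the $j$-th group of four edges on each outer rail.
- Between stages $j$ and $j+1$, join the middle rail by an edge to the left rail if $j$ is even, and to the right rail if $j$ is odd.

Then $F=2$, $\Delta=12$ and $m=10\ell+1$.

**Theorem 8.** *In $G_\ell$ we have $R=3\ell+2$. For $1/\ell\le\gamma\le1/10$,*
$$\log N(R+\gamma\ell)=O\big((1+\gamma^3\ell)\log(1/\gamma)\big).$$

*Proof.* In stage $j$, write the flows on the left, middle and right rails as
$$\tfrac12(1+z_j+u_j),\qquad 1-z_j,\qquad \tfrac12(1+z_j-u_j),$$
where $z_j\ge0$. The inner product of two max flows over this stage is
$$3+z_j+z_j'+3z_jz_j'+2u_ju_j'.\tag{8}$$
The energy is therefore least at $z=u=0$, where it equals $3\ell+2$.

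An integer max flow uses exactly two rails in each stage, both forwards. So $u_j\in\{-1,0,1\}$ and $z_j=\mathbf 1[u_j=0]$. Between consecutive stages, one outer rail keeps its flow. Hence $u$ cannot change sign without passing through $0$.

Put $y=u/\sqrt\ell$, a vector of norm at most $1$, and let $\zeta$ be the fraction of its entries that are zero. By (8), distinct members of an $(R+\gamma\ell)$-optimal set satisfy
$$\zeta+\zeta'+2\langle y,y'\rangle\le\gamma .$$
Members with $\zeta>\gamma$ have pairwise inner products below $-\gamma/2$. Expanding the squared norm of their sum shows that there are at most $1+2/\gamma$ of them. Let $y_1,\dots,y_r$ be the vectors of the other members.

Choose a power of two $d\in[2\gamma\ell,4\gamma\ell)$, and split the stages into $d$ equal consecutive groups. Let $\Pi$ be the orthogonal projection onto vectors that are constant on each group. For each $y_i$, at least half the groups contain no zero, and $y_i$ is constant on those groups. So $\|\Pi y_i\|_2^2\ge1/2$.

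Define the moments
$$\mu_l=\frac1{r^2}\sum_{i,j}\langle y_i,y_j\rangle^l=\Big\|\frac1r\sum_iy_i^{\otimes l}\Big\|_2^2\ge0 .$$
The second expression shows that replacing each $y_i$ by $\Pi y_i$ cannot increase $\mu_l$.

Let $\nu=\lceil32e\gamma^2d\rceil$, so that $\nu\le d$. The matrix with entries $\langle\Pi y_i,\Pi y_j\rangle^\nu$ is positive semidefinite. Its trace is at least $r2^{-\nu}$, and its rank is at most $\binom{d+\nu-1}{\nu}\le(2ed/\nu)^\nu$. The sum of its squared entries is at least its squared trace divided by its rank. Hence
$$\mu_{2\nu}\ge\Big(\frac{\nu}{8ed}\Big)^\nu\ge(2\gamma)^{2\nu}.$$

Now average $(\langle y_i,y_j\rangle+\gamma)^{2\nu+1}$ over all $i,j$. Every moment is nonnegative, so the binomial expansion shows that the average is at least $3\gamma\mu_{2\nu}$. The power is odd, so each term with $i\ne j$ is at most $(2\gamma)^{2\nu+1}$. Thus
$$3\gamma(2\gamma)^{2\nu}\le(2\gamma)^{2\nu+1}+2^{2\nu+1}/r .$$
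This gives $r\le2\gamma^{-(2\nu+1)}$, and $\nu=O(1+\gamma^3\ell)$. ∎

Take $\gamma=\ell^{-1/4}$ and let $\ell\to\infty$. It follows that the exponent $3$ in Theorem 7(b) cannot be lowered, even at the cost of a larger power of $\log m$. Consequently, $\delta^{-2}$ in Theorem 1 cannot be replaced by $\delta^{-a}$ for any $a<2$.

## 5 Conclusion

In planar networks with bounded inner faces and bounded flow value, one convex program locates the value of $k$ at which large $k$-optimal sets appear. We determined the worst-case growth rate above this value up to logarithmic factors, and gave a sampler that attains it.

The guarantees are asymptotic. We have not optimized the power of the logarithm or tested the sampler on city maps. For future work, it remains open whether $Q_r$ can be replaced by $R_r$ uniformly in $r$. Other natural extensions are to limit travel distances, and to count a multi-lane road as a single common edge.

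## Appendix

### The Face Size Must Be Bounded

Join $s$ to $s'$ by one edge, and $s'$ to $t$ by two internally disjoint paths of length $\ell$. Then $F=1$ and $R=1+\ell/2$, but $\kappa(3)=1+\ell$. So the constant in Theorem 1 must depend on $\Delta$.

### The Flow Value Must Be Bounded

**Proposition 9.** *For each $j\ge2$ there is a network with $\Delta=3$, $F=2j+1$ and $m=O(2^j)$ in which $\kappa(5)\ge R+2^j/6$. Hence the constant in Theorem 1 must grow exponentially with $F$.*

*Proof.* On the vertices $0,\dots,2^j$, let layer $i$ be the path through the multiples of $2^i$, for $0\le i\le j$. These layers form a triangulated polygon. Glue two copies at $0$ and at $t=2^j$, with their longest edges facing each other. Join $s$ to $0$ by $2j+1$ parallel edges.

Send flow $1/2$ along layer $0$ of each copy, and flow $1$ along every other edge. This shows that $R\le m-\frac32\,2^j$.

An integer max flow sends $j+1$ units through one copy, saturating it, and $j$ units through the other. Among five flows, three saturate the same copy. In the other copy, each of the $2^j$ gaps between consecutive vertices is spanned by $j+1$ edges. Each of the three flows leaves exactly one of these edges idle.

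Give an edge of layer $i$ weight $2^{-i}$ in each gap it spans, so that its total weight is $1$. In one gap, sum over the three pairs of flows the weight of the edges that the pair does not share. This sum is at most $3$ if the three idle edges coincide, at most $4$ if exactly two coincide, and at most $7/2$ if they are distinct.

Some pair therefore has overlap at least $m-\frac43\,2^j\ge R+2^j/6$. ∎
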